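\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{introthm}{Theorem}
\renewcommand{\theintrothm}{\Alph{introthm}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\D}{D_\infty}
\newcommand{\G}{G_\infty}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\para}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\title[AMSGrad with adaptive momentum]{On the Convergence of AMSGrad with Adaptive Momentum and a Sharp Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phuong and Phong observed that the convergence proofs of Adam and AMSGrad mishandle a momentum parameter that changes with time. The known repairs need a monotone or decaying schedule, whereas restart heuristics and momentum tuners compute the parameter from the gradients. We settle the convergence question on stochastic convex problems when an arbitrary rule selects the parameter from a given interval and sees the samples with a lag of $k$ steps. Every schedule fixed in advance gives regret $O(\sqrt T)$. In contrast, for every finite lag and every nondegenerate interval, some rule drives AMSGrad to the worst feasible point. We determine the worst-case error floor, up to absolute constants, for all lags and all intervals. We also determine, up to an additive constant, the lag that restores regret $O(\sqrt T)$ at horizon $T$. Finally, for momentum at least $1/2$, we show that gradient restart is within an absolute factor of the worst possible rule. All the theorems hold for SGD with momentum as well.

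\medskip
\noindent{\sc Key words and phrases.} Optimizer, Adam, AMSGrad, AdamX, adaptive momentum, adaptive restart, lower bound.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and our contributions}

Adam \cite{KB} and its corrected variant AMSGrad \cite{RKK} average past gradients with a momentum parameter $\beta_{1,t}$. Phuong and Phong \cite{PP} found that a telescoping step in the original proofs is invalid when $\beta_{1,t}$ depends on $t$. They repaired it for two decaying schedules, and introduced the variant AdamX for general schedules. Their bound for AdamX is sublinear only if $\sum_{t\le T}\beta_{1,t}\sqrt t=o(T)$. Behind these repairs is the question of how freely the momentum parameter may be chosen. It matters most for methods that compute the parameter during the run, such as adaptive restart \cite{OC} and automatic momentum tuning \cite{ZM,CXRM,TC}.

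\para{Our contribution.}
We answer this question for stochastic convex optimization. Arbitrary oscillation of $\beta_{1,t}$ turns out to be harmless. Dependence on the samples, even on old ones, destroys convergence, and we find the size of the resulting error.

To state the results, we recall AMSGrad in Algorithm \ref{alg}. The notation is explained in Section \ref{prelim}. As in \cite{AMMC}, the positive value of $\hat v_0$ makes the projection well defined.

\begin{algorithm}[H]
\caption{AMSGrad (Reddi et al. \cite{RKK}).}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_1\in\calF$, $\alpha_t=\alpha/\sqrt t$, $\beta_2\in[0,1)$, $\epsilon>0$, a rule for $\beta_{1,t}$
\State Set $m_0=0$, $v_0=0$, and $\hat v_0=(\epsilon^2,\dots,\epsilon^2)$
\For{$t=1,2,\dots$}
\State $g_t=\nabla f_t(x_t)$
\State $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
\State $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
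\State $\hat v_t=\max(\hat v_{t-1},v_t)$ and $\hat V_t=\operatorname{diag}(\hat v_t)$
\State $x_{t+1}=\Pi_{\calF,\sqrt{\hat V_t}}(x_t-\alpha_tm_t/\sqrt{\hat v_t})$
\EndFor
\end{algorithmic}
\end{algorithm}

A rule has \emph{range} $[\beta_0,\beta_1]$, where $0\le\beta_0<\beta_1<1$, if $\beta_{1,t}$ always lies in this interval. It has \emph{lag} $k$ if $\beta_{1,t}$ uses only information available at time $t-k$. Thus lag $0$ allows the current gradient, lag $1$ allows all earlier gradients and the current iterate, and lag $\infty$ means a schedule fixed in advance. Throughout the paper,
\[
a=1-\beta_1,\qquad A=1-\beta_0,\qquad w=\beta_1-\beta_0=A-a .
\]
For $1\le k<\infty$, put $\theta=\min\{w,\beta_1/k\}$ and $\vartheta=\min\{\theta,a\}$. Define
\begin{equation}\label{Bk}
B_0=\frac{w}{\sqrt{aA}},\qquad
B_k=\beta_1^{k-1}\sqrt{w\theta\Big(\frac1A+\frac{\vartheta}{a^2}\Big)},\qquad
B_\infty=0 .
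\end{equation}

\begin{introthm}[Theorems \ref{upper} and \ref{lower}]\label{main}
Let $\mathcal E_k$ be the supremum of $\limsup_{T\to\infty}R(T)/T$ for AMSGrad, taken over all rules with range $[\beta_0,\beta_1]$ and lag $k$, and over all stochastic convex problems with bounded gradients, diameter at most $\D$, and noise level at most $\sigma$. Then
\[
\tfrac1{2000}\,B_k\D\sigma\ \le\ \mathcal E_k\ \le\ 2B_k\D\sigma .
\]
For $k=\infty$, moreover, $R(T)=O(\sqrt T)$.
\end{introthm}

For lag $1$ the floor is of order $\D\sigma(\beta_1-\beta_0)/\sqrt{1-\beta_1}$. For the range $[0,\beta_1]$ allowed in \cite{RKK,PP}, with $\beta_1\ge1/2$ and $\tau=1/(1-\beta_1)$, there are three regimes:
\[
B_k\asymp
\begin{cases}
\sqrt{\tau/(k+1)}, & 0\le k\le\tau,\\
\beta_1^k\,\tau/k, & \tau\le k\le\tau^2,\\
\beta_1^k/\sqrt k, & k\ge\tau^2 .
\end{cases}
\]
For this range, hiding the current gradient from the rule gains at most a constant factor. We prove two further sharp results.
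\begin{itemize}
\item Under a fixed gradient bound, and with a budget $V$ for the expected total variation of $\beta_{1,t}$, the worst-case regret is of order $\sqrt T+\beta_1^k\min\{V,T/k\}$ (Theorem \ref{horizon}). Without a budget, it is $O(\sqrt T)$ if and only if
\[
k\ge\frac{\ln T-2\ln\ln T}{2\ln(1/\beta_1)}-O(1).
\]
\item The rule that resets the momentum when $\langle g_t,m_{t-1}\rangle<0$ has a worst-case floor of order $\D\sigma/\sqrt{1-\beta_1}$ for $\beta_1\ge1/2$. No rule is worse by more than an absolute factor (Theorem \ref{restart}).
\end{itemize}

\para{Paper roadmap.}
Section \ref{prelim} fixes the setting. Section \ref{issue} isolates the term responsible for the floor, and gives an example on which both AMSGrad and AdamX fail. Sections \ref{secupper} and \ref{seclower} prove Theorem \ref{main}. Sections \ref{seclag} and \ref{secrestart} prove the two further results.

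\para{Related works.}
The closest positive result is due to Alacaoglu et al. \cite{AMMC}, who obtain regret $O(\sqrt T)$ for constant momentum and extend their analysis to non-increasing schedules. Like \cite{PP}, they allow adversarial losses. We assume independent samples and allow every rule. We take from \cite{AMMC} the idea of bounding $\sum_t\langle m_t,x_t-y\rangle$ first and comparing $m_t$ with $g_t$ afterwards.

The counterexamples of Reddi et al. \cite{RKK}, Heilman and Mohanty \cite{HM}, and Zhang et al. \cite{Anon} exploit a denominator that forgets large gradients. That mechanism is absent from AMSGrad, although we reuse the rare large gradients of \cite{RKK}. Delay is an established way to decorrelate a step size from the gradient \cite{LO}. AdaShift \cite{AdaShift} and ADOPT \cite{ADOPT} also address the correlation between the denominator and the momentum buffer. To our knowledge, matching bounds for a data-dependent momentum parameter were not known.

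Some of our tools are classical. The weights in Section \ref{issue} are related to the moving-average form of momentum \cite{SGD}. The forecast in Lemma \ref{forecast} is in the spirit of the Smith predictor \cite{Smith}. The use of a Poisson equation in Lemma \ref{finite} is standard in stochastic approximation \cite{BMP}.

\section{Preliminaries}\label{prelim}

\para{Notation.}
The $i^{\text{th}}$ coordinate of $x_t$ is $x_{t,i}$. Squares, roots, quotients, and maxima of vectors are taken coordinatewise. For a positive definite matrix $Q$, the point $\Pi_{\calF,Q}(z)$ minimizes $\|Q^{1/2}(x-z)\|_2$ over $x\in\calF$. We abbreviate
\[
b_t=\beta_{1,t},\qquad c_t=1-b_t\in[a,A].
\]
For real numbers $y_1,\dots,y_T$, put $\tv(y_t)=|y_1|+|y_T|+\sum_{t<T}|y_{t+1}-y_t|$. Sums over $t$ run from $1$ to $T$ unless indicated otherwise. The symbol $\asymp$ hides absolute constants.

\para{Optimization setup.}
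The set $\calF\subset\mathbb R^d$ is compact and convex, with $\ell_\infty$-diameter at most $\D$. Let $(\calH_t)$ be a filtration with $\calH_t=\calH_0$ for $t\le0$. The convex losses $f_t$ are identically distributed, and $f_t$ is $\calH_t$-measurable and independent of $\calH_{t-1}$. We write $\nabla f_t(x)$ for a measurable choice of subgradient. Then $\nabla f(x):=\E\nabla f_t(x)$ is a subgradient of $f=\E f_t$. For all $x\in\calF$ we assume
\[
\|\nabla f_t(x)\|_\infty\le\G,\qquad \operatorname{Var}\big((\nabla f_t(x))_i\big)\le\sigma_i^2 ,
\]
where $\G\ge\epsilon$. The \emph{noise level} is $\sigma=\sum_i\sigma_i$. The noise $\xi_t=g_t-\nabla f(x_t)$ satisfies
\begin{equation}\label{noise}
\E[\xi_t\mid\calH_{t-1}]=0,\qquad \E[\xi_{t,i}^2\mid\calH_{t-1}]\le\sigma_i^2,\qquad |\xi_{t,i}|\le2\G .
\end{equation}
With $x^*$ a minimizer of $f$ on $\calF$, the regret is
\[
R(T)=\E\sum_t[f_t(x_t)-f_t(x^*)]=\E\sum_t[f(x_t)-f(x^*)].
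\]
It is at most the expected regret against the best point in hindsight, so our lower bounds also apply to that quantity.

\begin{defn}
A \emph{rule} with range $[\beta_0,\beta_1]$ and lag $k\in\{0,1,\dots,\infty\}$ is a sequence of random variables $b_t\in[\beta_0,\beta_1]$, $t\ge1$, such that $b_t$ is $\calH_{t-k}$-measurable. For $k=\infty$ this means $\calH_0$-measurable.
\end{defn}

\begin{lem}[{\bf Projection}, see {\cite[Lemma 2.8]{PP}}]\label{proj}
For positive definite $Q$, $z\in\mathbb R^d$, and $y\in\calF$,
$\|Q^{1/2}(\Pi_{\calF,Q}(z)-y)\|_2\le\|Q^{1/2}(z-y)\|_2$.
\end{lem}

\begin{lem}[\bf Summation by parts]\label{abel}
If $|P_t|\le K$ for $0\le t\le T$, then
$|\sum_ty_t(P_{t-1}-P_t)|\le K\tv(y_t)$.
\end{lem}
\begin{proof}
The sum equals $y_1P_0-y_TP_T+\sum_{t<T}(y_{t+1}-y_t)P_t$.
\end{proof}

\section{Issue with data-dependent momentum}\label{issue}

The gradient $g_t$ enters $m_{t+j}$ with coefficient $c_tb_{t+1}\cdots b_{t+j}$. Its total weight is therefore
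\[
W_t=c_tS_t,\qquad\text{where}\quad S_t=\sum_{j\ge0}b_{t+1}\cdots b_{t+j}\in[1/A,\,1/a].
\]
Empty products equal $1$. From $S_{t-1}=1+b_tS_t$ we obtain
\begin{align}
W_t&=1+S_t-S_{t-1},\label{W1}\\
W_tg_t&=m_t+(S_t-1)m_t-(S_{t-1}-1)m_{t-1}.\label{W2}
\end{align}
These two identities replace the invalid telescoping step.

\begin{lem}\label{basic}
There is a constant $C_0$, depending only on $d,\D,\G,\alpha,\epsilon,\beta_1$, such that for every rule, every $y\in\calF$, and every realization,
\begin{equation}\label{path}
\sum_i\tv(x_{t,i}-y_i)\le C_0\sqrt T,\qquad
\sum_tW_t\langle g_t,x_t-y\rangle\le C_0\sqrt T .
\end{equation}
Moreover,
\begin{equation}\label{key}
R(T)\le C_0\sqrt T-\E\sum_tW_t\langle\xi_t,x_t-x^*\rangle .
\end{equation}
\end{lem}

\begin{proof}
Put $h_t=\sqrt{\hat v_t}$. Each $h_{t,i}$ is non-decreasing in $t$ and lies in $[\epsilon,\G]$. Also $|m_{t,i}|\le\G$. Lemma \ref{proj} gives
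\[
2\alpha_t\langle m_t,x_t-y\rangle\le
\sum_ih_{t,i}\big((x_{t,i}-y_i)^2-(x_{t+1,i}-y_i)^2\big)+\alpha_t^2d\G^2/\epsilon .
\]
The choice $y=x_t$ shows that $\|x_{t+1}-x_t\|_1\le d\G\alpha_t/\epsilon$. Since $\sum_t\alpha_t\le2\alpha\sqrt T$, the first bound in \eqref{path} follows. For fixed $y$, divide by $2\alpha_t$ and sum. The coefficients $h_{t,i}/\alpha_t$ are non-decreasing, so
\begin{equation}\label{mregret}
\sum_t\langle m_t,x_t-y\rangle\le\Big(\frac{d\D^2\G}{2\alpha}+\frac{\alpha d\G^2}{\epsilon}\Big)\sqrt T .
\end{equation}
Now \eqref{W2} and Lemma \ref{abel}, with $K=\G/a$ in each coordinate, give the second bound in \eqref{path}.

Let $F_t=f(x_t)-f(x^*)$. Then $\tv(F_t)\le\G\sum_i\tv(x_{t,i}-x^*_i)$. By \eqref{W1}, Lemma \ref{abel}, convexity, and $W_t\ge0$,
\[
\sum_tF_t\le\sum_tW_tF_t+\frac{\tv(F_t)}a
\le\sum_tW_t\langle g_t-\xi_t,x_t-x^*\rangle+\frac{\tv(F_t)}a .
\]
Taking expectations and enlarging $C_0$ proves \eqref{key}.
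\end{proof}

Here and below, we use only that $h_t$ is adapted, non-decreasing, and bounded between two positive constants. Our theorems therefore also hold for projected SGD with the same buffer $m_t$, where $h_t$ is constant.

\para{The issue.}
For a schedule fixed in advance, the last term of \eqref{key} vanishes. For a finite lag it need not vanish, because $W_t$ involves all \emph{later} momentum parameters, and these may depend on $\xi_t$. The next lemma shows that AMSGrad can then minimize a different function.

Let $\eta_1,\eta_2,\dots$ be i.i.d.\ with finitely many values, let them generate $(\calH_t)$, and let $f_t(x)=\langle g(\eta_t),x\rangle$. We call a rule \emph{finite-state} if
\[
Z_t=\Phi(Z_{t-1},\eta_t),\qquad b_t=b(Z_{t-1},\eta_t),
\]
where $Z_0$ is fixed and the Markov chain $(Z_t)$ has finitely many states and a unique stationary law $\pi$. Let $P$ be its transition matrix, and let $\E_\pi$ denote expectation for the stationary chain. By \eqref{W1}, $\E_\pi W_t=1$.

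\begin{lem}\label{finite}
For a finite-state rule, put $\varphi(z)=\E[W_tg_t\mid Z_{t-1}=z]$ and $\bar m=\E_\pi[W_tg_t]$. Then
$K=\sup_{z,n}\|\sum_{j=0}^{n-1}(P^j\varphi(z)-\bar m)\|_\infty$ is finite, and for all $y\in\calF$,
\[
\E\sum_t\langle\bar m,x_t-y\rangle\le(1+K)C_0\sqrt T .
\]
In particular, if $\calF=[0,\D]$, $\E g_t=\mu>0$, and $\bar m\le-\mu$, then
\begin{equation}\label{wrong}
R(T)\ge\mu\D T-(1+K)C_0\sqrt T .
\end{equation}
\end{lem}

\begin{proof}
Since $\pi$ is unique, the range of $I-P$ consists of the functions with $\pi$-mean zero. Hence $\varphi-\bar m=\psi-P\psi$ for some $\psi$, and $K\le2\max_z\|\psi(z)\|_\infty$. Put $u_t=x_t-y$ and $u_0=0$. Then
\[
\sum_t\langle W_tg_t-\bar m,u_t\rangle
=\sum_{s=1}^T\Big\langle\sum_{t=s}^T(W_tg_t-\bar m),\,u_s-u_{s-1}\Big\rangle .
\]
The vector $u_s-u_{s-1}$ is $\calH_{s-1}$-measurable. Given $\calH_{s-1}$, the conditional mean of the inner sum has $\ell_\infty$-norm at most $K$. The two bounds in \eqref{path} now give the first claim. In the special case, $y=\D$ gives $\mu\,\E\sum_t(\D-x_t)\le(1+K)C_0\sqrt T$, while $R(T)=\mu\,\E\sum_tx_t$.
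\end{proof}

\begin{ex}[for AMSGrad and AdamX]\label{example}
Let $\eta_t$ be Bernoulli with mean $p$, and set $\eta_t=0$ for $t\le0$. We call the event $\eta_t=1$ a \emph{spike}. For $k\ge1$, consider
\[
g_t=\mu+\kappa(\eta_t-p),\qquad b_t=\beta_1-w\eta_{t-k}.
\]
The state consists of the last $k$ indicators. Put $\bar b=\beta_1-wp$. The variable $\eta_t$ affects only $b_{t+k}$, and $S_{t+k}$ is independent of $\calH_t$ with mean $1/(1-\bar b)$. Hence
\begin{equation}\label{cond}
\E[W_t(\eta_t-p)\mid Z_{t-1}]=-wp(1-p)\,\frac{c_tb_{t+1}\cdots b_{t+k-1}}{1-\bar b}.
\end{equation}
The factors on the right are independent, so
\begin{equation}\label{onestep}
\bar m=\mu-\kappa wp(1-p)\bar b^{\,k-1}.
\end{equation}

Now take the stochastic example that Reddi et al. \cite{RKK} used to show the advantage of AMSGrad over Adam. Here $\calF=[-1,1]$, and $f_t(x)=1010x$ with probability $0.01$, while $f_t(x)=-10x$ otherwise. Thus $\mu=0.2$, $\kappa=1020$, and $x^*=-1$. Use momentum $0.9$, lowered to $0.85$ for the single step after each spike. Then
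\[
\bar m=0.2-1020\cdot0.05\cdot0.0099=-0.3049 .
\]
Lemma \ref{finite} with $y=1$ gives $\E\sum_t(1-x_t)=O(\sqrt T)$. The iterates concentrate at the worst point, and $R(T)/T\to0.4$.

AdamX \cite{PP} fails on the same example. It uses $\hat v_1=v_1$ and $\hat v_t=\max\{c_t^2\hat v_{t-1}/c_{t-1}^2,v_t\}$. Its step is $\alpha_t(m_t/c_t)/h_t$, where $h_t=\sqrt{\hat v_t}/c_t$ is non-decreasing and bounded between two positive constants. The proof of Lemma \ref{basic} therefore gives the first bound in \eqref{path}, and \eqref{mregret} with $m_t/c_t$ in place of $m_t$, both with other constants. If $\eta_{t-1}=0$, then $m_t/c_t=10m_t$. If $\eta_{t-1}=1$, then $m_{t-1}\ge92$, so $m_t>0$ and $m_t/c_t\le10m_t$. Since $x_t\le1$, it follows that $\sum_tm_t(x_t-1)\le O(\sqrt T)$. The rest of the argument with $y=1$ is unchanged.
\end{ex}

\para{Outline of our solution.}
It remains to find how large the last term of \eqref{key} can be.
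\begin{itemize}
\item {\bf In Section \ref{secupper}:} Lowering the momentum also erases the samples that the rule has not yet seen. This limits how often the rule can act effectively. Combined with an energy estimate, it gives the upper bound.
\item {\bf In Section \ref{seclower}:} Two rules attain the bound. One discards rare gradients that point the right way. The other searches for rare gradients that point the wrong way and holds them in the buffer.
\end{itemize}

\section{New convergence theorem for AMSGrad}\label{secupper}

\begin{thm}\label{upper}
For every rule with range $[\beta_0,\beta_1]$ and lag $k$, Algorithm \ref{alg} satisfies
\[
R(T)\le2B_k\D\sigma T+C\sqrt T\qquad\text{for all }T\ge1,
\]
where $C$ depends neither on $T$ nor on the rule. In particular, every schedule fixed in advance with $0\le\beta_{1,t}\le\beta_1$ gives $R(T)\le C_0\sqrt T$.
\end{thm}

The proof uses Lemmas \ref{forecast}, \ref{count}, and \ref{bias}, which concern a single coordinate $i$. In these lemmas we write $\xi_t$ for $\xi_{t,i}$, and use only its properties \eqref{noise}. Let $y_t\ge0$ be $\calH_{t-1}$-measurable, and assume that $\tv(y_t)\le U$ for a constant $U$. For a bounded random sequence $X_t$, put
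\[
\Lambda(X_t)=\E\sum_ty_tX_t .
\]
This functional is linear and monotone, and has the following two properties.
\begin{itemize}
\item[(P1)] If $X_t$ is $\calH_{t-1}$-measurable, then $\Lambda(X_t\xi_t)=0$.
\item[(P2)] If $|P_t|\le K$, then $|\Lambda(P_{t-1}-P_t)|\le KU$, by Lemma \ref{abel}.
\end{itemize}

For $1\le k<\infty$, define $n_0=0$ and $n_t=b_tn_{t-1}+c_t\xi_t$, and put
\[
r_t=\prod_{j=1}^{k-1}\frac{b_{t+j}}{\beta_1},\qquad
\delta_t=\beta_1-b_{t+k-1},\qquad N_t=r_tn_t,\qquad M_t=r_tn_t^2 .
\]
Then $r_t\in[0,1]$, $\delta_t\in[0,w]$, and $|n_t|\le2\G$. The variables $b_t,c_t,r_t,\delta_t$ are all $\calH_{t-1}$-measurable. The quantity $\beta_1^{k-1}N_t$ is the forecast of $n_{t+k-1}$ made at time $t$.

\begin{lem}\label{forecast}
For $1\le k<\infty$,
\begin{align}
|\Lambda(W_t\xi_t)-\beta_1^{k-1}\Lambda(N_{t-1})|&\le2\G U/a,\label{f1}\\
|\Lambda((a+\delta_t)N_{t-1})|&\le2\G U,\label{f2}\\
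\Lambda((a+\delta_t)M_{t-1})&\le\sigma_i^2\Lambda(r_tc_t^2)+4\G^2U.\label{f3}
\end{align}
\end{lem}

\begin{proof}
We have $r_tb_t=b_{t+k-1}r_{t-1}$ and $b_{t+k-1}=1-(a+\delta_t)$. Therefore
\begin{equation}\label{Nrec}
N_t=b_{t+k-1}N_{t-1}+r_tc_t\xi_t,
\end{equation}
and (P1) and (P2) give \eqref{f2}. Similarly,
\[
\E[M_t\mid\calH_{t-1}]\le r_tb_t^2n_{t-1}^2+\sigma_i^2r_tc_t^2
\le b_{t+k-1}M_{t-1}+\sigma_i^2r_tc_t^2,
\]
and (P2) gives \eqref{f3}. Finally,
\[
S_t=\sum_{j=0}^{k-2}b_{t+1}\cdots b_{t+j}+\beta_1^{k-1}r_tS_{t+k-1},
\]
where the sum over $j$ is $\calH_{t-1}$-measurable. By (P1),
$\Lambda(W_t\xi_t)=\beta_1^{k-1}\Lambda(S_{t+k-1}r_tc_t\xi_t)$.
Multiplying \eqref{Nrec} by $S_{t+k-1}$ yields
\[
S_{t+k-1}r_tc_t\xi_t=N_{t-1}+S_{t+k-1}N_t-S_{t+k-2}N_{t-1},
\]
and (P2) gives \eqref{f1}.
\end{proof}

\begin{lem}\label{count}
For $1\le k<\infty$,
\[
\Lambda((\beta_1-b_t)r_t)\le\theta\Lambda(1)+U,\qquad
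\Lambda(\delta_tr_{t-1})\le\theta\Lambda(1)+2U .
\]
\end{lem}

\begin{proof}
Put $X_t=(\beta_1-b_t)r_t$. Since $0\le X_t\le w$, the first bound holds with $w$ in place of $\theta$. Let $\rho_t=b_t/\beta_1$. For $s<t\le s+k$,
\[
X_t\le\beta_1(1-\rho_t)\rho_{t+1}\cdots\rho_{s+k}.
\]
The right-hand sides telescope, so $\sum_{t=s+1}^{s+k}X_t\le\beta_1$.

Set $y_t=0$ for $t>T$, and split time into blocks of length $k$. On each block, $\sum y_tX_t\le\beta_1\max y_t$. The maximum is at most the mean of $y_t$ on the block plus the sum of its absolute increments inside the block. Adding over the blocks gives $\Lambda(X_t)\le(\beta_1/k)\Lambda(1)+U$, which completes the first bound. The second follows from (P2) and the identity $\delta_tr_{t-1}=X_t+\beta_1(r_{t-1}-r_t)$.
\end{proof}

\begin{lem}\label{bias}
For every lag $k$,
\[
|\Lambda(W_t\xi_t)|\le2B_k\sigma_i\Lambda(1)+O(U),
\]
where the implied constant depends only on $\G,\sigma_i,k,\beta_0,\beta_1$.
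\end{lem}

\begin{proof}
If $k=\infty$ or $\sigma_i=0$, the left-hand side is zero. We exclude these cases.

Let $k=0$. Since $W_t\in[a/A,A/a]$, we have $(W_t-a/A)(A/a-W_t)\ge0$. As in the Bhatia--Davis inequality \cite{BD}, this rearranges to $(W_t-1)^2\le B_0^2W_t$. Hence
\[
|(W_t-1)\xi_t|\le\frac{B_0}2\Big(\sigma_iW_t+\frac{\xi_t^2}{\sigma_i}\Big).
\]
Now $\Lambda(\xi_t)=0$ and $\Lambda(\xi_t^2)\le\sigma_i^2\Lambda(1)$. Also $\Lambda(W_t)\le\Lambda(1)+U/a$ by \eqref{W1}. This proves the claim for $k=0$.

Let $1\le k<\infty$, and put $J=2(a^2+w\theta)$. Since $c_t^2\le2a^2+2w(\beta_1-b_t)$, Lemma \ref{count} and \eqref{f3} give
\begin{equation}\label{energy}
\Lambda((a+\delta_t)M_{t-1})\le\sigma_i^2J\Lambda(1)+O(U).
\end{equation}

Suppose first that $\theta\ge a$, so that $J\le4w\theta$ and $\vartheta=a$. Since $N_t^2\le M_t$, we have $|N_{t-1}|\le\lambda/2+M_{t-1}/(2\lambda)$ for all $\lambda>0$. With $\lambda=\sigma_i\sqrt{J/a}$, \eqref{energy} gives
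\[
|\Lambda(N_{t-1})|\le\sigma_i\sqrt{J/a}\,\Lambda(1)+O(U)
\le2\sigma_i\sqrt{w\theta\vartheta/a^2}\,\Lambda(1)+O(U).
\]

Suppose next that $\theta<a$, so that $\vartheta=\theta$. Since $\delta_t\le(w/A)(a+\delta_t)$,
\[
\delta_t|N_{t-1}|\le\frac\lambda2\,\delta_tr_{t-1}+\frac{w}{2\lambda A}(a+\delta_t)M_{t-1}.
\]
Choose $\lambda=\sigma_i\sqrt{wJ/(A\theta)}$. By \eqref{f2}, Lemma \ref{count}, and \eqref{energy},
\[
|\Lambda(N_{t-1})|\le\frac1a\Lambda(\delta_t|N_{t-1}|)+O(U)
\le\sigma_i\sqrt{\frac{w\theta J}{a^2A}}\,\Lambda(1)+O(U).
\]
As $w\le A$, the quantity under the root is at most $2w\theta(1/A+\vartheta/a^2)$.

In both cases, \eqref{f1} and \eqref{Bk} complete the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
Apply Lemma \ref{bias} to the positive and negative parts of $x_{t,i}-x_i^*$. By \eqref{path}, we may take $U=C_0\sqrt T$ for both. The two values of $\Lambda(1)$ add up to at most $\D T$. Sum over $i$ and use \eqref{key}.
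\end{proof}

Lemma \ref{bias} does not use convexity, so $B_k$ also bounds the error on smooth nonconvex problems.

\begin{cor}
Let $\calF=\mathbb R^d$. Assume that $f$ is bounded below and has a Lipschitz gradient, that $\|g_t\|_\infty\le\G$, and that \eqref{noise} holds. For every rule with range $[\beta_0,\beta_1]$ and lag $k$,
\[
\E\sum_t\sum_i\frac{\alpha_t}{\sqrt{\hat v_{t-1,i}}}\big(\partial_if(x_t)^2-4B_k^2\sigma_i^2\big)\le O(1+\ln T).
\]
\end{cor}

\begin{proof}
Put $z_t=\alpha_t\nabla f(x_t)/\sqrt{\hat v_{t-1}}$. The sequences $\alpha_t$ and $\hat v_{t,i}^{-1/2}$ are monotone and bounded, and $\|\nabla f(x_{t+1})-\nabla f(x_t)\|_2=O(\alpha_t)$. Hence $\tv(z_{t,i})$ and $\tv(\langle z_t,\nabla f(x_t)\rangle)$ are $O(1+\ln T)$. Smoothness gives
\[
f(x_{t+1})\le f(x_t)-\langle z_t,m_t\rangle+O\big(\alpha_t^2+\|\hat v_{t-1}^{-1/2}-\hat v_t^{-1/2}\|_1\big),
\]
so $\sum_t\langle z_t,m_t\rangle\le O(1+\ln T)$. By \eqref{W1}, \eqref{W2}, and Lemma \ref{abel},
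\[
\sum_t\langle z_t,\nabla f(x_t)\rangle\le-\sum_tW_t\langle z_t,\xi_t\rangle+O(1+\ln T).
\]
Take expectations, and apply Lemma \ref{bias} to the positive and negative parts of $z_{t,i}$. Conclude with $2B_k\sigma_i|\partial_if|\le\frac12(\partial_if)^2+2B_k^2\sigma_i^2$.
\end{proof}

\section{Matching lower bound}\label{seclower}

\begin{thm}\label{lower}
Let $0\le k<\infty$ and $\sigma,\D>0$. There are i.i.d.\ linear losses on $[0,\D]$, with two possible slopes and noise level at most $\sigma$, and a finite-state rule with range $[\beta_0,\beta_1]$ and lag $k$, such that for every $x_1$,
\[
\lim_{T\to\infty}\frac{R(T)}T=\max_{x\in[0,\D]}f(x)-f(x^*)\ge\frac{B_k\D\sigma}{2000}.
\]
\end{thm}

Our rules are driven by Bernoulli variables $\eta_t$ with mean $p$, which can be read off from the gradients. For such a rule, put
\[
\Gamma=\E_\pi[W_t(\eta_t-p)].
\]
We need $|\Gamma|/\sqrt p$ to be of order $B_k$. For $k\ge1$, this is achieved by Lemmas \ref{discard} and \ref{hold}. Both use $\ell=\lfloor1/A\rfloor$. We have $1/2<A\ell\le1$ and $\beta_0^{\ell-1}\ge(1-1/\ell)^{\ell-1}\ge1/e$, with $0^0=1$. Hence
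\begin{equation}\label{ell}
1-\beta_0^\ell\ge1-e^{-1/2}>\frac13,\qquad
\beta_1^\ell-\beta_0^\ell\ge w\ell\beta_0^{\ell-1}\ge\frac{w}{2eA}.
\end{equation}

\begin{lem}[\bf Discarding]\label{discard}
For $k\ge1$, there are $p$ and a finite-state rule with lag $k$ such that
\[
\frac{|\Gamma|}{\sqrt p}\ge\frac{\beta_1^{k-1}}{52}\sqrt{\frac{w\vartheta}A}.
\]
\end{lem}

\begin{proof}
Let $p=\vartheta/(4w\ell)$, so that $p\ell\le1/4$. Set $b_t=\beta_0$ if there is a spike in $(t-k-\ell,\,t-k]$, and $b_t=\beta_1$ otherwise. The state consists of the last $k+\ell-1$ indicators. We work with the stationary version, in which $(\eta_s)_{s\in\mathbb Z}$ is i.i.d. Every $b_j$ is non-increasing in every indicator.

Let $W^0$ and $W^1$ be the values of $W_t$ when $\eta_t$ is set to $0$ and to $1$. The factor $c_t$ does not depend on $\eta_t$. Hence $W^0\ge W^1$ and $|\Gamma|=p(1-p)\E[W^0-W^1]$.

Let $\Omega$ be the event that $\eta_s=0$ whenever $0<|s-t|<\ell$. Its probability is at least $1/2$. On $\Omega$, changing $\eta_t$ from $0$ to $1$ lowers $b_{t+k},\dots,b_{t+k+\ell-1}$ from $\beta_1$ to $\beta_0$, and changes no other parameter. Therefore
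\[
W^0-W^1\ge a(\beta_1^\ell-\beta_0^\ell)\,XY\,\mathbf 1_\Omega,
\qquad X=b_{t+1}\cdots b_{t+k-1},\quad Y=S_{t+k+\ell-1}.
\]
The variable $X$ depends only on indicators before $t$, and $Y$ only on indicators after $t$. Conditioning on $\Omega$ sets some indicators to zero, which can only increase $XY$. Thus $\E[XY\mathbf 1_\Omega]\ge\frac12\,\E X\,\E Y$.

Since $\E[\beta_1-b_j]\le wp\ell=\vartheta/4$, a product of $n$ parameters has mean at least $\beta_1^n-n\beta_1^{n-1}\vartheta/4$. Using $\vartheta\le\beta_1/k$ and $\vartheta\le a$, we obtain
\[
\E X\ge\frac34\beta_1^{k-1},\qquad \E Y\ge\frac1a-\frac{\vartheta}{4a^2}\ge\frac3{4a}.
\]
Together with \eqref{ell} and $1-p\ge3/4$, this gives
\[
|\Gamma|\ge\frac{27}{256e}\cdot\frac{p\beta_1^{k-1}w}{A}\ge\frac{p\beta_1^{k-1}w}{26A}.
\]
The claim follows from $p\ge\vartheta A/(4w)$.
\end{proof}

\begin{lem}[\bf Holding]\label{hold}
For $k\ge1$ and $w\ge a$, there are $p$ and a finite-state rule with lag $k$ such that
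\[
\frac{|\Gamma|}{\sqrt p}\ge\frac{\beta_1^{k-1}}{700}\sqrt{\frac{w\theta\vartheta}{a^2}}.
\]
\end{lem}

\begin{proof}
Let $p=\vartheta/(2\theta\ell)$, so that $p\ell\le1/2$, and let $L=\lfloor1/a\rfloor$. The rule repeats the following cycle.
\begin{itemize}
\item \emph{Probe:} use $\beta_0$ for $\ell$ steps.
\item \emph{Wait:} use $\beta_1$ for $k-1$ steps.
\item \emph{Hold:} if the probe contained a spike, use $\beta_1$ for $L$ more steps.
\end{itemize}
A probe ending at time $s$ first affects the parameter at time $s+k$, so the rule has lag $k$. The state records the position in the cycle and whether the probe has seen a spike. Every state leads back to the start of a cycle, so the stationary law is unique. Since $\ell\le1/w\le1/\theta$ and $k\le1/\theta$, the mean length of a cycle is at most
\[
\ell+k+p\ell L\le\frac5{2\theta}.
\]

Let $\bar S$ be the conditional mean of $S_s$ when a new cycle begins at time $s+1$. If instead a hold begins at time $s+1$, the conditional mean is $(1-\beta_1^L)/a+\beta_1^L\bar S$. The difference is
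\[
\Delta=(1-\beta_1^L)(1/a-\bar S).
\]
We have $\bar S\le\sum_{j<\ell}\beta_0^j+\beta_0^\ell/a$, while $1/a=\sum_{j<\ell}\beta_1^j+\beta_1^\ell/a$. Also $aL>1/2$ and $w/A\ge1/2$. By \eqref{ell},
\[
\Delta\ge\frac13\cdot\frac{\beta_1^\ell-\beta_0^\ell}{a}\ge\frac1{12ea}.
\]

Put $\gamma(z)=\E[W_t(\eta_t-p)\mid Z_{t-1}=z]$. This vanishes unless $t$ belongs to a probe with no earlier spike, because otherwise $\eta_t$ affects no parameter. A cycle reaches the $j^{\text{th}}$ probe step without a spike with probability $(1-p)^{j-1}$. At that step, setting $\eta_t=1$ rather than $\eta_t=0$ raises the probability of a hold by $(1-p)^{\ell-j}$. Hence, in that state,
\[
\gamma=p(1-p)\cdot A\beta_0^{\ell-j}\beta_1^{k-1}\cdot(1-p)^{\ell-j}\Delta .
\]
Summing over $j$, the expected total of $\gamma$ over one cycle is
\[
p(1-p)^\ell(1-\beta_0^\ell)\beta_1^{k-1}\Delta\ge\frac{p\beta_1^{k-1}}{72ea}.
\]
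The stationary mean $\Gamma$ is this total divided by the mean cycle length. Thus $\Gamma\ge p\beta_1^{k-1}\theta/(180ea)$. The claim follows from $p\ge w\vartheta/(2\theta)$ and $180\sqrt2\,e<700$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
We first find a rule with $|\Gamma|/\sqrt p\ge B_k/1000$.

For $k=0$, take $b_t=\beta_1-w\eta_t$ and $p=a/(a+A)$. Then $S_t$ is independent of $\eta_t$ and has mean $1/(a+wp)$. Hence
\[
\Gamma=\frac{wp(1-p)}{a+wp}=\frac{w}{2(a+A)},\qquad
\frac{\Gamma}{\sqrt p}\ge\frac{B_0}{2\sqrt2}.
\]

For $k\ge1$, put $J_1=w\theta/A$ and $J_2=w\theta\vartheta/a^2$, so that $B_k=\beta_1^{k-1}\sqrt{J_1+J_2}$. If $\theta\le a$ and $J_2\le2J_1$, then Lemma \ref{discard} gives $|\Gamma|/\sqrt p\ge B_k/(52\sqrt3)$. Both conditions hold when $w<a$. In the remaining case we therefore have $w\ge a$. We also have $J_2\ge J_1$, since $\theta>a$ implies $J_2=w\theta/a$. Lemma \ref{hold} then gives $|\Gamma|/\sqrt p\ge B_k/(700\sqrt2)$.

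Now let $f_t(x)=g_tx$, where
\[
g_t=\mu-\operatorname{sign}(\Gamma)\frac{\sigma}{\sqrt p}(\eta_t-p),\qquad
\mu=\frac{\sigma|\Gamma|}{2\sqrt p}\ge\frac{\sigma B_k}{2000}.
\]
The variance is at most $\sigma^2$, the mean is $\mu$, and $\bar m=-\mu$. By \eqref{wrong} and the trivial bound $R(T)\le\mu\D T$, we obtain $R(T)/T\to\mu\D$.
\end{proof}

\section{The lag needed for optimal regret}\label{seclag}

In Theorem \ref{lower} the variance is fixed, while the size of a spike depends on the range and the lag. We now fix the gradient bound instead, and allow the lag to grow with the horizon.

Fix $d,\D,\G,\alpha,\epsilon,\beta_0,\beta_1$. For $V>0$, let $R^*(T,k,V)$ be the supremum of $R(T)$ over all problems with these bounds and all rules with range $[\beta_0,\beta_1]$, lag $k$, and $\E\sum_{t<T}|b_{t+1}-b_t|\le V$.

\begin{thm}\label{horizon}
There are $c,C>0$, independent of $T$, $k$, and $V$, such that for all $T\ge1$, $1\le k<\infty$, and $V>0$,
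\[
c\le\frac{R^*(T,k,V)}{\sqrt T+\beta_1^k\min\{V,T/k\}}\le C .
\]
\end{thm}

\begin{proof}
We will use $k\beta_1^{k-1}\le\sum_{j<k}\beta_1^j\le1/a$.

For the upper bound, let $y_t\in[0,\D]$ be the positive or negative part of $x_{t,i}-x_i^*$, and let $U=C_0\sqrt T$. By \eqref{f2}, Lemma \ref{count}, and $|n_t|\le2\G$,
\[
|\Lambda(N_{t-1})|\le\frac{2\G}a\Big(\frac{\D T}k+3U\Big).
\]
On the other hand, \eqref{Nrec} and (P1) give
\[
\Lambda(N_{t-1})=\E\sum_t\frac{y_t}{1-b_{t+k-1}}(N_{t-1}-N_t).
\]
Since $\E\sum_{t<T}|b_{t+k}-b_{t+k-1}|\le V+k$, Lemma \ref{abel} yields
\[
|\Lambda(N_{t-1})|\le2\G\Big(\frac Ua+\frac{\D(V+k)}{a^2}\Big).
\]
Insert each of the two estimates into \eqref{f1}, and then into \eqref{key}. This proves the upper bound.

For the lower bound, we may take $d=1$ and $\calF=[0,\D]$, since further coordinates can be given zero gradient. Use Example \ref{example} with
\[
p=\tfrac12\min\{V/T,1/k\},\qquad\kappa=\G/2,\qquad\mu=\kappa wp\beta_1^{k-1}/4 .
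\]
Then $|g_t|\le\G$, and the expected variation is at most $2pT\le V$. Since $\bar b\ge\beta_1(1-p)$ and $(1-p)^k\ge1/2$, \eqref{onestep} gives $\bar m\le-\mu$.

We next bound the constant $K$ of Lemma \ref{finite}. By \eqref{W1}, the term $\mu W_t$ contributes at most $\mu/a$. The expression \eqref{cond} lies in $[-\beta_1^{k-1}/a,0]$, and the chain is exactly stationary after $k$ steps. Hence
$K\le\mu/a+\kappa k\beta_1^{k-1}/a\le\G/a^2$. By \eqref{wrong},
\begin{equation}\label{lb1}
R^*(T,k,V)\ge\frac{w\G\D}{16}\beta_1^{k-1}\min\{V,T/k\}-\Big(1+\frac{\G}{a^2}\Big)C_0\sqrt T .
\end{equation}

Finally, we apply the usual two-point argument to a constant rule. Let $g_t\in\{-\G,\G\}$ have mean $\pm\zeta\G$, where $\zeta=1/(4\sqrt T)$. The Kullback--Leibler divergence per sample is at most $3\zeta^2$. By Pinsker's inequality, the two laws of $(g_1,\dots,g_T)$ are within $1/2$ in total variation. The two regrets therefore add up to
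\[
\zeta\G\sum_t(\E_+x_t+\D-\E_-x_t)\ge\zeta\G\D T/2 .
\]
Thus $R^*(T,k,V)\ge\G\D\sqrt T/16$. A suitable convex combination of this bound and \eqref{lb1} completes the proof.
\end{proof}

Taking $V=T$ removes the restriction on the variation.

\begin{cor}
Let $k=k(T)\ge1$. Then $R^*(T,k,T)=o(T)$ if and only if $k\to\infty$. Moreover, $R^*(T,k,T)=O(\sqrt T)$ if and only if $k\ge k^*-O(1)$, where
\[
k^*=\frac{\ln T-2\ln\ln T}{2\ln(1/\beta_1)}.
\]
\end{cor}

\begin{proof}
By Theorem \ref{horizon}, the two properties are equivalent to $\beta_1^k/k\to0$ and to $\beta_1^k/k=O(1/\sqrt T)$, respectively. Since $\beta_1^{k^*}=\ln T/\sqrt T$, the second holds when $k\ge k^*-O(1)$. If $k\le k^*$, then $\sqrt T\beta_1^k/k\ge\beta_1^{k-k^*}\ln T/k^*$, which is unbounded whenever $k^*-k$ is.
\end{proof}

\section{Gradient restart attains the worst case}\label{secrestart}

The rules of Section \ref{seclower} were designed to fail, but a natural rule can be as bad. O'Donoghue and Cand\`es \cite{OC} proposed, for deterministic accelerated methods, to reset the momentum when it opposes the current descent direction. The direct analogue for Algorithm \ref{alg} is
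\begin{equation}\label{rule}
\beta_{1,t}=
\begin{cases}
0,&\langle g_t,m_{t-1}\rangle<0,\\
\beta_1,&\text{otherwise.}
\end{cases}
\end{equation}

\begin{thm}\label{restart}
Let $0<\beta_1<1$. For the rule \eqref{rule}, let $\mathcal E$ be the supremum of $\limsup_{T\to\infty}R(T)/T$ over the problems in Theorem \ref{main}. Then
\[
\frac{\beta_1^3}{30}\cdot\frac{\D\sigma}{\sqrt{1-\beta_1}}\le\mathcal E\le2\beta_1\cdot\frac{\D\sigma}{\sqrt{1-\beta_1}} .
\]
The lower bound is attained by linear losses in dimension two.
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{upper} with $k=0$ and $\beta_0=0$. For the lower bound, let $\calF=\{(s,s):0\le s\le\D\}$, $\kappa=2\sigma/(3\sqrt a)$, and $\nu=\kappa\beta_1^2/20$. Let $f_t(x)=\langle g_t,x\rangle$, where
\[
g_t=
\begin{cases}
(-2\kappa,0)&\text{with probability }a/3,\\
(\kappa,0)&\text{with probability }2a/3,\\
(0,\nu)&\text{with probability }\beta_1 .
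\end{cases}
\]
Then $f(s,s)=\beta_1\nu s$, and the noise level is $\kappa\sqrt{2a}+\nu\sqrt{a\beta_1}\le\sigma$.

By induction, $m_{t,2}\ge0$, and the sign $Z_t$ of $m_{t,1}$ is the sign of the most recent nonzero first coordinate of a gradient (zero if there is none). A restart occurs exactly when $g_{t,1}Z_{t-1}<0$. The rule is therefore finite-state, with $\pi(-1)=1/3$ and $\pi(1)=2/3$.

A gradient $(-2\kappa,0)$ causes a restart with stationary probability $2/3$, so $c_t$ has conditional mean $(2+a)/3$. Afterwards the parameter equals $\beta_1$ until the first gradient $(\kappa,0)$, when it equals $0$. Thus $S_t$ is conditionally independent of $c_t$, with mean $\sum_{j\ge0}\beta_1^j(1-2a/3)^j$. The gradient $(\kappa,0)$ is treated in the same way. We obtain
\[
\E_\pi[W_t\mid g_{t,1}<0]=\frac{3-\beta_1}{a(3+2\beta_1)},\qquad
\E_\pi[W_t\mid g_{t,1}>0]=\frac{3-2\beta_1}{a(3+\beta_1)} .
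\]
Consequently,
\[
\bar m_1=\frac{2\kappa}3\Big(\frac{3-2\beta_1}{3+\beta_1}-\frac{3-\beta_1}{3+2\beta_1}\Big)
=-\frac{2\kappa\beta_1^2}{(3+\beta_1)(3+2\beta_1)}\le-2\nu .
\]
Also $\bar m_2\le\nu\,\E_\pi W_t=\nu$, so $\bar m_1+\bar m_2\le-\nu$. Write $x_t=(s_t,s_t)$. Lemma \ref{finite} with $y=(\D,\D)$ gives $\E\sum_t(\D-s_t)=O(\sqrt T)$. Hence $R(T)/T\to\beta_1\nu\D=\beta_1^3\D\sigma/(30\sqrt a)$.
\end{proof}

\section{Conclusion}

On stochastic convex problems, AMSGrad needs no modification and no regularity of the momentum schedule, provided that the schedule is fixed in advance and bounded away from one. When the momentum parameter depends on the samples, the worst-case error floor is of order $B_k\D\sigma$. No fixed lag removes this floor, a logarithmic lag restores the optimal regret, and gradient restart attains the worst order. We have not optimized the absolute constants, and the exact value of $\mathcal E_k$ remains open.

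\begin{thebibliography}{99}

\bibitem{AMMC} A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher, A new regret analysis for Adam-type algorithms, ICML, 2020. arXiv:2003.09729.

\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}, Springer, 1990.

\bibitem{BD} R. Bhatia and C. Davis, A better bound on the variance, Amer. Math. Monthly 107 (2000).

\bibitem{CXRM} K. Chandra, A. Xie, J. Ragan-Kelley, and E. Meijer, Gradient descent: The ultimate optimizer, NeurIPS, 2022.

\bibitem{HM} S. Heilman and S. Mohanty, On the convergence of Adam, revisited, arXiv:2607.03519, 2026.

\bibitem{KB} D. P. Kingma and J. Ba, Adam: A method for stochastic optimization, ICLR, 2015.

\bibitem{LO} X. Li and F. Orabona, On the convergence of stochastic gradient descent with adaptive stepsizes, AISTATS, 2019.

\bibitem{OC} B. O'Donoghue and E. Cand\`es, Adaptive restart for accelerated gradient schemes, Found. Comput. Math. 15 (2015).

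\bibitem{PP} T. T. Phuong and L. T. Phong, On the convergence proof of AMSGrad and a new version, IEEE Access 7 (2019). arXiv:1904.03590.

\bibitem{RKK} S. J. Reddi, S. Kale, and S. Kumar, On the convergence of Adam and beyond, ICLR, 2018. arXiv:1904.09237.

\bibitem{SGD} O. Sebbouh, R. M. Gower, and A. Defazio, Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball, COLT, 2021.

\bibitem{Smith} O. J. M. Smith, Closer control of loops with dead time, Chem. Eng. Progress 53 (1957).

\bibitem{ADOPT} S. Taniguchi et al., ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate, NeurIPS, 2024.

\bibitem{TC} K. Topollai and A. Choromanska, Adaptive memory momentum via a model-based framework for deep learning optimization, arXiv:2510.04988, 2025.

\bibitem{ZM} J. Zhang and I. Mitliagkas, YellowFin and the art of momentum tuning, MLSys, 2019.

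\bibitem{Anon} Y. Zhang et al., Anon: Tunable adaptivity with convergence guarantees, arXiv:2605.02317, 2026.

\bibitem{AdaShift} Z. Zhou, Q. Zhang, G. Lu, H. Wang, W. Zhang, and Y. Yu, AdaShift: Decorrelation and convergence of adaptive learning rate methods, ICLR, 2019.

\end{thebibliography}

\end{document}
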